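# Worst-Case Ratios of Lower Bounds for the Three-Dimensional Bin Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lower bounds on the number of identical bins needed to pack a set of three-dimensional rectangular items without rotation. Martello, Pisinger and Vigo proved that the continuous bound has asymptotic worst-case performance ratio 1/8. They also introduced a stronger bound, $L_2$, without determining its ratio. We prove that the asymptotic ratio of $L_2$ is exactly 2/9. A linear-time bound already attains this value, and solving the one-dimensional relaxations behind $L_2$ to optimality does not increase it. If the corresponding two-dimensional relaxations are solved to optimality, the ratio becomes exactly 8/27. We also show that the bound of Fekete and Schepers has an asymptotic ratio between 197/729 > 0.27 and 8/27, and is therefore strictly better than $L_2$ in the worst case.

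## 1 Introduction

An instance of the *Three-Dimensional Bin Packing Problem* (3D-BPP) consists of a set $J$ of $n$ rectangular *items* with integer sizes, and of integer *bin* sizes $W,H,D\ge 2$. Each item fits into a bin. The items must be placed, without rotation and without overlap, into as few bins as possible. We denote the optimal number of bins by $Z$. The *asymptotic worst-case performance ratio* of a lower bound $L$, or *asymptotic ratio* for short, is

$$\lim_{z\to\infty}\ \inf\{L(I)/Z(I): Z(I)\ge z\},$$

where $I$ ranges over all instances, with arbitrary bin sizes.

Earlier work provides three kinds of lower bounds.

- *The continuous bound.* The bound $L_0$ is the total item volume divided by the bin volume, rounded up. Its asymptotic ratio is 1/4 in two dimensions (Martello and Vigo [12]) and 1/8 in three (Martello, Pisinger and Vigo [10]).

- *Bounds from large items.* Items that exceed half of the bin in two directions form a one-dimensional instance. The bound $L_2$ of [10], on which the branch-and-bound algorithm of that paper relies, combines this observation with volume arguments. Fekete and Schepers [5] strengthened it by means of dual feasible functions. Further bounds are due to Boschetti [3] and to Hsu and Liao [8]. The one-dimensional ancestor of $L_2$ has ratio 2/3 (Martello and Toth [11]).

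- *Bounds from approximation algorithms.* The algorithms of Caprara [4] and of Kar, Khan and Rau [9] have asymptotic guarantees of about 2.86 and 2.54. Scaling down their solution values gives lower bounds with higher asymptotic ratios than those studied here, at the price of running these algorithms.

To our knowledge, the only guarantee available for $L_2$, or for the bound of Fekete and Schepers, is the value 1/8 inherited from $L_0$. We determine how far this guarantee can be raised for $L_2$, and how far the approach behind $L_2$ can be taken.

| Bound for 3D-BPP | Asymptotic ratio | Source |
|---|---|---|
| $L_0$ | 1/8 | [10] |
| $L_2$ | 2/9 | Corollary 1 |
| $L_2$ with exact one-dimensional relaxations | 2/9 | Corollary 1 |
| Fekete and Schepers | in [197/729, 8/27] | Corollary 3 |
| $L_0$ with exact two-dimensional relaxations | 8/27 | Theorem 2 |

Section 2 defines the bounds and gives the instances that limit them. These instances are simple, and the main task is to show that no mixture of item shapes is worse. Section 3 reduces this task to inequalities on item weights. Section 4 proves a product inequality for two items, which is our main tool. The ratios are derived in Section 5.

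Several arguments hold in any fixed dimension $d$. We write $N=\{1,\dots,d\}$ and scale the bin to the unit cube, so that item $j$ has a size vector $s_j=(s_{j1},\dots,s_{jd})$. A side is *long* if it exceeds 1/2, and *short* otherwise. For a size vector $s$, we denote the set of its long directions by $\Lambda(s)$ and its volume by $v(s)$. The total volume is $V$, so $L_0=\lceil V\rceil$. Constants in $O(\cdot)$ depend only on $d$.

## 2 The lower bounds

For $K\subseteq N$, let $J^K$ be the set of items that are long in every direction of $K$. Two such items cannot be separated in a direction of $K$. Packing $J^K$ is therefore a $(d-|K|)$-dimensional problem, whose optimal value we denote by $Z_K$. Define

$$a_K(s)=\begin{cases}\prod_{i\notin K}s_i&\text{if }K\subseteq\Lambda(s),\\ 0&\text{otherwise,}\end{cases}\qquad A_K=\sum_{j\in J}a_K(s_j).$$

Then $A_K\le Z_K\le Z$ and $A_\emptyset=V$. Writing $T_i=A_{N\setminus\{i\}}$, we obtain two lower bounds that can be computed in $O(n)$ time:

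$$L_T=\lceil\max\{V,T_1,\dots,T_d\}\rceil,\qquad L_A=\Big\lceil\max_{K\subseteq N}A_K\Big\rceil .$$

For $d=3$ we also consider the bound given by the exact two-dimensional relaxations,

$$L_P=\max\{L_0,Z_{\{1\}},Z_{\{2\}},Z_{\{3\}}\}.$$

We now restate $L_2$ in scaled form. A *threshold* for a direction is a positive multiple of its unit ($1/W$, $1/H$ or $1/D$) not exceeding 1/2. Given a threshold $p$ for direction 3, let $X$ and $Y$ consist of the items of $J^{\{1,2\}}$ with $s_{j3}\in(\frac12,1-p]$ and $s_{j3}\in[p,\frac12]$, respectively. Set

$$L_1^{WH}=|J^N|+\max_p\max\left\{\Big\lceil\sum_{j\in X\cup Y}s_{j3}-|X|\Big\rceil,\ \left\lceil\frac{|Y|-\sum_{j\in X}\lfloor(1-s_{j3})/p\rfloor}{\lfloor 1/p\rfloor}\right\rceil\right\}.\tag{1}$$

Given thresholds $p,q$ for directions 1 and 2, let $E$ consist of the items with $s_{j1}>1-p$ and $s_{j2}>1-q$. Let $F$ consist of the other items with $s_{j1}\ge p$ and $s_{j2}\ge q$. Set

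$$L_2^{WH}=\max\Big\{L_1^{WH},\ \max_{p,q}\Big\lceil\sum_{j\in E}s_{j3}+\sum_{j\in F}v(s_j)\Big\rceil\Big\}.\tag{2}$$

The bound $L_2$ is the largest value of (2) over the permutations of the directions.

The bound $L_{FS}$ of Fekete and Schepers, called $L_{3d}$ in [5], uses functions $U^p$ with $0<p\le\frac12$. The value $U^p(x)$ is 0 for $x<p$, is 1 for $x>1-p$, and is $x$ otherwise. The bound is the maximum of $\lceil\sum_j f_1(s_{j1})f_2(s_{j2})f_3(s_{j3})\rceil$ over all permutations of the triples

$$(U^{1/2},U^{1/2},U^p),\qquad (U^{1/2},U^{1/2},\phi^p),\qquad (U^p,U^q,\mathrm{id}).$$

The definition of the functions $\phi^p$ will not be needed.

**Proposition 1** *Let $d=3$.*

*(i) $L_2\ge L_T$. If no item has two or more long sides, then $L_2=L_0$.*

*(ii) $L_{FS}\ge L_A$. If all sides are smaller than 1/2, then $L_{FS}=L_0$.*

**Proof** (i) Take the smallest thresholds. The first expression in (1), added to $|J^N|$, then equals $\lceil T_3\rceil$, and the rounded sum in (2) equals $L_0$. The other directions are symmetric. If $J^{\{1,2\}}$ is empty, then $L_1^{WH}=0$ and $E=\emptyset$, so (2) equals $L_0$.

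(ii) For small $p$, the function $U^p$ is the identity on all sizes in the instance. Using $U^{1/2}$ in the directions of $K$ and the identity elsewhere gives at least $A_K$. On sizes below 1/2 we have $U^{1/2}(x)=0$ and $U^p(x)\le x$. □

For $1\le k\le d$ define

$$R_k=2^d\left(\tfrac34\right)^k.$$

For $d=3$ this gives $R_2=\frac92$ and $R_3=\frac{27}8$. For a rational $0<\varepsilon<\frac16$, let $I_k$ be the instance with $n$ equal items, whose first $k$ sides are $\frac13+\varepsilon$ and whose other sides are $\frac12+\varepsilon$.

**Proposition 2** *We have $Z(I_k)=\lceil n/2^k\rceil$, and $L_0(I_k)/Z(I_k)\to 1/R_k$ as $n\to\infty$ and $\varepsilon\to0$.*

**Proof** Every packed item contains in its interior one of the $2^k$ points of $\{\frac13,\frac23\}^k\times\{\frac12\}^{d-k}$. On the other hand, $2^k$ items fit into a bin as a grid. Their total volume tends to $(2/3)^k2^{-(d-k)}=1/R_k$. □

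## 3 Reduction to item weights

The first lemma applies the slicing argument from the proof of Theorem 1 in [10] to every direction. As usual, a *guillotine* packing is one whose items can be separated by successive axis-parallel cuts, each going right through the current piece.

**Lemma 1** *A set of $d$-dimensional boxes with sides in $\{1,\frac12,\frac14,\dots\}$ and total volume $x$ has a guillotine packing into at most $x+2^d-1$ unit cubes.*

**Proof** For $d=1$, packing by nonincreasing size fills all bins but the last one.

For $d>1$, consider the boxes whose last side is $2^{-k}$, and let $x_k$ be their total volume in the first $d-1$ directions. By induction they fit into at most $x_k+2^{d-1}-1$ slices of thickness $2^{-k}$. Over all $k$, the slices have total thickness at most $x+2(2^{d-1}-1)$. Now apply the case $d=1$ to the slices. □

Fix a positive integer $M$. Round each side in $(2^{-k-1},2^{-k}]$ up to the nearest number $2^{-k}h/(2M)$, where $h$ is an integer with $M<h\le2M$. The side grows by a factor of at most $1+1/M$, and a short side remains short.

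The *type* of an item is obtained by doubling each rounded short side until it lies in $(\frac14,\frac12]$. The *share* of the item is its rounded volume divided by the volume of its type. The set $\Sigma$ of possible types has $(2M)^d$ elements. Let $x_s$ be the total share of the items of type $s$. Since only short sides are doubled,

$$\hat A_K:=\sum_{s\in\Sigma}x_s\,a_K(s)\le(1+1/M)^dA_K\qquad(K\subseteq N).\tag{3}$$

We write $\hat V=\hat A_\emptyset$ and $\hat T_i=\hat A_{N\setminus\{i\}}$.

A *pattern* is a multiset of types that has a guillotine packing into one bin. Let $\Omega$ be the polytope of nonnegative weight vectors $w=(w_s)_{s\in\Sigma}$ that give every pattern total weight at most 1. The next lemma uses the linear program of Gilmore and Gomory [7], rounded in the manner of Fernandez de la Vega and Lueker [6].

**Lemma 2** *Every instance has a guillotine packing whose number of bins is at most*

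$$\max_{w\in\Omega}\sum_s x_sw_s+2^d|\Sigma|.$$

**Proof** By duality, the maximum equals the least fractional number of patterns that together contain at least $x_s$ boxes of each type $s$. Rounding up a basic optimal solution adds at most $|\Sigma|$ bins.

Apply Lemma 1 after scaling a box of type $s$ to the unit cube. It shows that the items of type $s$ fit into at most $x_s+2^d-1$ such boxes. At most $2^d-1$ boxes of each type are therefore missing, and we give each of them its own bin. □

We shall use Lemma 2 in the following way. Let $L$ be $L_T$ or $L_A$. Suppose that, for every $M$ and every $w\in\Omega$, the sum $\sum_s x_sw_s$ is at most $c$ times the largest of the values $\hat A_K$ corresponding to $L$. Then (3) gives $Z\le c(1+1/M)^dL+(4M)^d$. The choice $M=\lceil L^{1/(d+1)}\rceil$ yields

$$Z\le cL+O\big(L^{d/(d+1)}\big),\tag{4}$$

so the asymptotic ratio of $L$ is at least $1/c$.

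## 4 Two types in a single bin

For a side $x\in(\frac14,1]$, let $m(x)=\lfloor1/x\rfloor\in\{1,2,3\}$ and $e(x)=m(x)\,x$. Then

$$e(x)>\frac{m(x)}{m(x)+1}.\tag{5}$$

Fix $w\in\Omega$. For a type $s$ define

$$y_s=w_s\prod_i m(s_i),\qquad r_s=\frac{w_s}{v(s)}=\frac{y_s}{\prod_i e(s_i)}.$$

Thus $y_s$ is the weight of a full grid of boxes of type $s$, and $r_s$ is the weight per unit of volume. Since a grid is a pattern, $y_s\le1$.

The next lemma fills the space around one grid with part of another. A planar count of this kind appears in a lower bound of Martello and Vigo [12].

**Lemma 3** *Let $s,t$ be types, and let $K\subseteq\Lambda(s)$ satisfy $s_i+t_i\le1$ for all $i\in K$. Then*

$$y_s+\Big(1-\prod_{i\in K}\Big(1-\frac1{m(t_i)}\Big)\Big)y_t\le1.$$

**Proof** Place the grid of type $s$ at the origin and the grid of type $t$ at the opposite corner. From the second grid, keep only the boxes that touch the far face of the bin in some direction $i\in K$. The coefficient of $y_t$ is the fraction of boxes kept.

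In such a direction the first grid occupies $[0,s_i]$ and the kept box occupies $[1-t_i,1]$, so there is no overlap. Cutting at coordinate $1-t_i$ for each $i\in K$ in turn leaves pieces that each contain a single grid. The packing is therefore a pattern. □

**Lemma 4** *Let $1\le k\le\min\{3,d\}$. If there are $k$ directions in each of which at least one of the types $s,t$ is short, then $r_sr_t\le R_k^2$. The case $s=t$ is allowed.*

**Proof** Fix $k$ such directions. Call one of them, $i$, *open* if one of $s_i,t_i$ is long and $s_i+t_i\le1$. We first bound $e(s_i)e(t_i)$ from below, using (5).

- In each of the other $d-k$ directions, the product is at least $\frac14$.
- In a fixed direction that is not open, the product is at least $\frac49$. This is clear unless one side is a long side $a<\frac23$. In that case the other side is short and exceeds $1-a$, so the product exceeds $2a(1-a)\ge\frac49$.
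- In an open direction, the product is at least $\frac49\kappa_i$. Here $\kappa_i=\frac34$ if the short side has $m=2$, and $\kappa_i=\frac{27}{32}$ if it has $m=3$.

Let $\kappa$ be the product of the $\kappa_i$ over the open directions, of which there are at most three. Since $R_k^2=4^{d-k}(9/4)^k$, it suffices to prove $y_sy_t\le\kappa$.

Let $s$ be long in $\ell$ open directions and $t$ in $\ell'$. By symmetry assume $\ell\ge\ell'$. We use the fact that $y_s+\sigma y_t\le1$ implies $y_sy_t\le1/(4\sigma)$.

1. If $\ell=0$, then $y_sy_t\le1=\kappa$.
2. If $\ell=1$ and $\ell'=0$, Lemma 3 gives $y_s+y_t/3\le1$. Hence $y_sy_t\le\frac34\le\kappa$.
3. If $\ell=\ell'=1$, we also have $y_t+y_s/3\le1$. Hence $y_s+y_t\le\frac32$ and $y_sy_t\le\frac9{16}\le\kappa$.
4. If $\ell\ge2$, apply Lemma 3 to two open directions in which $s$ is long. If $m(t_i)=2$ in both, then $\sigma=\frac34$, and $y_sy_t\le\frac13<(\frac34)^3\le\kappa$. Otherwise $\sigma\ge\frac59$, and $y_sy_t\le\frac9{20}<\frac{27}{32}(\frac34)^2\le\kappa$. □

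## 5 Worst-case ratios

### 5.1 The bound $L_2$

**Theorem 1** *For every fixed $d\ge3$,*

$$Z\le\tfrac9{16}\,2^d\,L_T+O\big(L_T^{d/(d+1)}\big),$$

*and the asymptotic ratio of $L_T$ is exactly $\frac{16}9\,2^{-d}$.*

**Proof** Fix $M$ and $w\in\Omega$. Call $x_sw_s$ the *mass* of type $s$, and let $z$ be the total mass. Types of mass zero are ignored. By (4), the inequality follows once we show that

$$z\le R_2\max\{\hat V,\hat T_1,\dots,\hat T_d\}.$$

We therefore assume $\hat T_i\le z/R_2$ for all $i$, and prove $\hat V\ge z/R_2$. The idea is to split the whole mass into pairs to which Lemma 4 applies.

Partition the types into the following classes:

- $C$, the types with no short side;
- $P_i$ ($i\in N$), the types whose only short side is in direction $i$;
- $Q$, the types with at least two short sides.

Denote their masses by $z_C$, $z_i$ and $z_Q$. For $s\in C\cup P_i$ we have $s_i\ge s_iy_s=e(s_i)w_s$. Moreover $R_2\ge\frac32d$, because $d\ge3$. With (5) this gives

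$$\tfrac12z_C+\tfrac23z_i\le\hat T_i\le\frac{2z}{3d}\qquad(i\in N).\tag{6}$$

Summing (6) over $i$ gives $\sum_i z_i\le z-\frac{3d}4z_C\le z-2z_C$. Doubling (6) gives $z_C+z_i\le\frac{4z}{3d}\le\frac z2$. Hence

$$z_Q\ge z_C\qquad\text{and}\qquad z_i\le\tfrac12(z-2z_C)\quad(i\in N).\tag{7}$$

Represent each type by an interval whose length is its mass. By (7), we can pair the points of class $C$, preserving length, with a part of class $Q$. Arrange what remains on a circle of length $z-2z_C$, so that each $P_i$ occupies one half-open arc, and pair antipodal points. By (7), no pair lies within a single class $P_i$.

Every pair now contains a point of $Q$, or joins $P_i$ to $P_{i'}$ with $i\ne i'$. In both cases its types $s,t$ satisfy the assumption of Lemma 4 with $k=2$, so

$$\frac1{r_s}+\frac1{r_t}\ge\frac2{\sqrt{r_sr_t}}\ge\frac2{R_2}.$$

Integrating over the pairs, we obtain $\hat V\ge\sum_s x_sw_s/r_s\ge z/R_2$, as required.

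For tightness, observe that $L_T=L_0$ on the instances $I_2$, and apply Proposition 2. □

**Corollary 1** *For 3D-BPP we have $Z\le\frac92L_2+O(L_2^{3/4})$, and the asymptotic ratio of $L_2$ is exactly 2/9. The bound $\max\{L_2,Z_{\{1,2\}},Z_{\{1,3\}},Z_{\{2,3\}}\}$ has the same asymptotic ratio.*

**Proof** By Proposition 1, both bounds are at least $L_T$, and both equal $L_0$ on $I_2$. □

Den Boef, Korst, Martello, Pisinger and Vigo [2] showed that the algorithm of [10] optimizes over *robot packings* only. In such a packing the items can be ordered so that each one lies to the right of, above, or in front of every earlier one. This restriction does not change the ratio.

**Corollary 2** *The asymptotic ratio of $L_2$ is also 2/9 with respect to the optimal robot packing, and with respect to the optimal guillotine packing.*

**Proof** The packings given by Lemma 2, and the optimal grid packings of $I_2$, are guillotine packings. Every guillotine packing is a robot packing: at each cut, list the part nearer the origin first. □

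### 5.2 Exact two-dimensional relaxations

The analysis of $L_P$ meets a new difficulty. The values $Z_{\{i\}}$ may jump when the sides are rounded, so there is no analogue of (3) for them. We therefore take some bins directly from optimal packings of the unrounded sets $J^{\{i\}}$, and apply Lemma 2 to the remaining items. Using part of one solution and repacking the rest is in the spirit of Bansal, Caprara and Sviridenko [1].

**Theorem 2** *For 3D-BPP we have $Z\le\frac{27}8L_P+O(L_P^{3/4})$, and the asymptotic ratio of $L_P$ is exactly 8/27. No lower bound that equals $L_0$ whenever all sides are smaller than 1/2 has a larger asymptotic ratio.*

**Proof** Fix $M$ and a vector $\gamma\in[0,1]^3$. For $i=1,2,3$ in turn, perform the following steps.

1. Take an optimal packing of $J^{\{i\}}$ and delete the items that have already been packed. Let $x_{sb}$ be the total share of type $s$ left in bin $b$.
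2. Find a basic optimal solution of
$$\min\Big\{\sum_b u_b:\ \sum_b u_bx_{sb}\ge(1-\gamma_i)\sum_b x_{sb}\ \ (s\in\Sigma),\quad 0\le u_b\le1\Big\}.$$
3. Add all bins with $u_b>0$ to the solution.

The constant vector $u_b=1-\gamma_i$ is feasible, and a basic solution has at most $|\Sigma|$ fractional entries. Round $i$ therefore adds at most $(1-\gamma_i)L_P+|\Sigma|$ bins. It multiplies the unpacked share of every type that is long in direction $i$ by at most $\gamma_i$.

Define $f_\emptyset=1$ and, for $K\neq\emptyset$,

$$f_K(\gamma)=\Big(\frac1{|K|}\sum_{i\in K}\gamma_i\Big)^{|K|}\ \ge\ \prod_{i\in K}\gamma_i .$$

Applying Lemma 2 to the unpacked items gives $Z\le\max_{w\in\Omega}\Phi(\gamma,w)+11|\Sigma|$, where

$$\Phi(\gamma,w)=L_P\sum_i(1-\gamma_i)+\sum_s x_sw_s\,f_{\Lambda(s)}(\gamma).$$

The function $\Phi$ is continuous, convex in $\gamma$ and affine in $w$, and both domains are compact and convex. By the minimax theorem,

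$$Z\le\max_{w\in\Omega}\min_{\gamma\in[0,1]^3}\Phi(\gamma,w)+11|\Sigma|.\tag{8}$$

Now fix $w$, and let $q_K=\frac8{27}\max\{r_s:\Lambda(s)=K\}$. Lemma 4 with $k=3$ gives

$$q_Kq_{K'}\le1\quad\text{whenever }K\cap K'=\emptyset,\tag{9}$$

including the case $K=K'=\emptyset$. By symmetry assume $q_{\{1\}}\ge q_{\{2\}},q_{\{3\}}$. Set

$$\alpha=\frac1{\max\{1,\max_Kq_K\}},\qquad\beta=\frac1{\max\{1,q_{\{1\}}\}},$$

$$\gamma_1=\alpha\beta,\qquad\gamma_2=\gamma_3=\alpha(2-\beta).$$

Since $0<\alpha\le\beta\le1$ and $\beta(2-\beta)\le1$, we have $\gamma\in[0,1]^3$. Also $\sum_i\gamma_i=\alpha(4-\beta)\ge3\alpha$. We claim that

$$q_Kf_K(\gamma)\le\alpha\quad\text{for all }K.\tag{10}$$

Because $q_K\le1/\alpha$, this holds whenever $f_K(\gamma)\le\alpha^2$. We check each set $K$.

- For $K=\emptyset$, (9) gives $q_\emptyset\le\alpha$.
- For $K=\{1\}$, we have $q_K\le1/\beta$ and $f_K=\alpha\beta$.
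- For $K=\{2\}$ or $\{3\}$, we have $q_K\le\beta$. This follows from the ordering if $\beta=1$, and from (9) if $\beta<1$. Hence $q_Kf_K\le\alpha\beta(2-\beta)\le\alpha$.
- For $K=\{1,2\}$ or $\{1,3\}$, we have $f_K=\alpha^2$.
- For $K=\{2,3\}$, we have $f_K=\alpha^2$ if $\beta=1$. If $\beta<1$, then $q_K\le\beta$ by (9) and $f_K\le\gamma_2$, so again $q_Kf_K\le\alpha\beta(2-\beta)$.
- For $K=\{1,2,3\}$, the inequality of arithmetic and geometric means gives
$$f_K=\alpha^3\Big(\frac{4-\beta}3\Big)^3\le\alpha^2\,\beta\Big(\frac{4-\beta}3\Big)^3\le\alpha^2.$$

From (10) and (3),

$$\Phi(\gamma,w)\le3(1-\alpha)L_P+\tfrac{27}8\alpha\hat V\le\tfrac{27}8(1+1/M)^3L_P.$$

Substituting this in (8), with $M=\lceil L_P^{1/4}\rceil$, proves the inequality.

Finally, $L_P$ and every bound of the kind described in the statement equal $L_0$ on the instances $I_3$. By Proposition 2, their asymptotic ratios are at most 8/27. □

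### 5.3 The bound of Fekete and Schepers

Computing $L_P$ is NP-hard. We now show that, in three dimensions, the eight sums in $L_A$ already recover more than 90% of its ratio.

**Theorem 3** *For $d=2$ the asymptotic ratio of $L_A$ is exactly 4/9. For $d=3$ it lies between 197/729 and 8/27.*

**Proof** Let $c_2=1$ and $c_3=197/216$. For $\theta\in[1,\frac32]$ define

$$g_\theta(x)=\begin{cases}\theta x&\text{if $x$ is short},\\ \theta x+\frac32-\theta&\text{if $x$ is long},\end{cases}\qquad G_\theta(x)=m(x)\,g_\theta(x).$$

Fix $M$, $w\in\Omega$ and a direction $i$. We claim that some $\theta$ satisfies

$$G_\theta(s_i)^d\ge c_d\,y_s\quad\text{for all types }s.\tag{11}$$

Suppose not. A type $s$ that violates (11) has $G_\theta(s_i)<1$. By (5), this is impossible for a long $s_i$ at $\theta=1$, and for a short $s_i$ at $\theta=\frac32$. The values of $\theta$ with a violation by a long side form a relatively open set, and so do those with a violation by a short side. These two sets cover $[1,\frac32]$ and are both nonempty, so they intersect.

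Take $\theta$ in the intersection, with violating types $s$ and $t$, where $s_i$ is long and $t_i$ is short. Let $m=m(t_i)\in\{2,3\}$. From $G_\theta(s_i)<1$ and $G_\theta(t_i)<1$ we get $\theta(1-s_i)>\frac12>\theta t_i$, so $s_i+t_i<1$. By (5) we also get $\theta<(m+1)/m$. Lemma 3 with $K=\{i\}$ now gives

$$c_d\ \ge\ c_d\Big(y_s+\frac{y_t}m\Big)\ >\ \Big(\frac{3-\theta}2\Big)^d+\frac1m\Big(\frac{m\theta}{m+1}\Big)^d=:h(\theta).\tag{12}$$

The function $h$ is convex. For $(d,m)=(2,2)$, $(2,3)$ and $(3,3)$, its derivative at $(m+1)/m$ is negative, and its values there are $\frac{17}{16}$, $\frac{37}{36}$ and $\frac{197}{216}$. In these three cases $h(\theta)\ge c_d$.

For $(d,m)=(3,2)$, put $a=(3-\theta)/2$ and $b=2\theta/3$. Hölder's inequality gives

$$\tfrac{27}8=\big(a+\tfrac34b\big)^3\le\big(a^3+\tfrac12b^3\big)\Big(1+\sqrt{27/32}\Big)^2<1.92^2\,h(\theta),$$

so $h(\theta)>0.915>c_3$. Every case contradicts (12), and the claim follows.

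Choose $\theta_i$ according to (11) in each direction. Taking $d$-th roots and multiplying gives $c_dy_s\le\prod_iG_{\theta_i}(s_i)$, that is,

$$c_dw_s\le\prod_ig_{\theta_i}(s_i)=\sum_{K\subseteq N}\lambda_Ka_K(s),\qquad\lambda_K=\prod_{i\in K}\big(\tfrac32-\theta_i\big)\prod_{i\notin K}\theta_i .$$

The $\lambda_K$ are nonnegative and sum to $(3/2)^d$. Hence $\sum_sx_sw_s\le c_d^{-1}(3/2)^d\max_K\hat A_K$. By (4) the asymptotic ratio is at least $c_d(2/3)^d$, which equals 4/9 for $d=2$ and 197/729 for $d=3$.

On the instances $I_d$ we have $L_A=L_0$, so the ratio is at most $(2/3)^d$. □

**Corollary 3** *For 3D-BPP the asymptotic ratio of $L_{FS}$ lies between 197/729 and 8/27. In particular, it is strictly larger than that of $L_2$.*

**Proof** By Proposition 1, $L_{FS}\ge L_A$, and $L_{FS}=L_0$ on $I_3$. □

It is natural to guess that $L_A$ has ratio $(2/3)^d$ in every dimension. This is false, so no argument valid for all $d$ can raise 197/729 to 8/27.

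**Proposition 3** *For $d=5$ the asymptotic ratio of $L_A$ is smaller than $(2/3)^5$.*

**Proof** Let $n$ be a multiple of 10000. Take $n/1000$ cubes of side $\frac12+\varepsilon$. Divide the other items equally among the ten shapes that have two sides $\frac13+\varepsilon$ and three sides $\frac23+\varepsilon$.

Consider the 32 points of $\{\frac13,\frac23\}^5$. A packed cube contains at least one of them in its interior, and every other item contains at least eight. Two cubes cannot share a bin. Hence a bin holds at most four items, and $Z\ge n/4$.

For $|K|=k$, as $\varepsilon\to0$,

$$\frac{4A_K}n\ \to\ 0.999\cdot\frac1{10}\binom{5-k}2\Big(\frac32\Big)^k\Big(\frac23\Big)^5+0.004\cdot2^{k-5}.$$

For $k=0$ the limit is below $(2/3)^5$, because $\frac18<(2/3)^5$. For $k\ge1$ it is at most $0.9\,(2/3)^5+0.004$, which is also below $(2/3)^5$. □

## 6 Conclusions

The bound $L_2$ of Martello, Pisinger and Vigo raises the asymptotic ratio of the continuous bound from 1/8 to exactly 2/9. The whole gain comes from three sums that can be computed in linear time, and no stronger treatment of the three one-dimensional relaxations adds to it. Exact two-dimensional relaxations gain a further factor of 4/3. To go beyond 8/27, a bound must improve on $L_0$ for some instances without long sides.

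We have not determined the exact asymptotic ratios of $L_A$ and $L_{FS}$ in three dimensions. The absolute worst-case ratio of $L_2$ also remains open. It is at most 1/5, and so differs from the asymptotic ratio: the instance $I_2$ with 17 items and small $\varepsilon$ has $L_2=1$ and $Z=5$.
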